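# Metadata-based Multi-Task Bandits with an Unknown Model: Repeated Measurements and the Price of Model Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task bandit algorithms share information through a model that links task metadata to rewards, and the right model is rarely known. In contextual bandits, choosing the model from data has an unavoidable polynomial price. We determine how this price changes when each of $N$ tasks is visited $T$ times. Our algorithm is told nothing about the complexity of the true model, the heterogeneity of the tasks, the noise variances or the gaps.

For sequential tasks with arbitrary gaps, we obtain the whole Pareto frontier of model selection up to logarithmic factors. When all nonzero gaps are at least $\Delta$, there is a phase transition: order $\Delta^{-2}\log(NT)$ visits per task are necessary and sufficient for model selection to be free. This many visits suffice for any number of arms and any model classes. If the same visits are made concurrently, the regret can be nearly linear.

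## 1 Introduction

Wan, Ge and Song [23] introduced metadata-based multi-task bandits. An agent faces $N$ bandit tasks with $K$ arms each and visits every task $T$ times, for $n=NT$ decisions in total. The static features of a task partly predict its mean rewards. The authors argued that repeated measurements of the same task should relieve the realizability assumption of contextual bandits. Their regret bound, however, assumes a correct linear mixed model with known variance components. They treat robustness by simulation and leave the choice of model to the user.

That choice is provably hard when every context is seen once. A known model class of log-cardinality $D$ allows regret $\sqrt{KnD}$. But an agent that guarantees regret $B$ under a simple model must accept regret of order $nD/B$, capped at $n$, under a complex one [21]. We ask: *how many repeated measurements does it take to remove this price, and what is the price when there are fewer?*

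**Contribution.** First, we give an algorithm that measures the error of its own reward predictor by repeating actions for a heavy-tailed number of visits. It works with any predictor and any order of interactions. It satisfies an oracle inequality over arbitrary model classes, with no realizability assumption (Theorem 1).

Second, we prove lower bounds against all algorithms (Theorem 2). Consider sequential tasks whose nonzero gaps are at least $\Delta\ge0$, and a guarantee of $B\ge\sqrt{Kn}$ under the simplest model. Up to logarithmic factors, the price paid beyond $B$ and the known-model rate is as follows.

| Visits per task | Price at complexity $D$ |
|---|---|
| $T=1$ | $\min\{KnD/B,\ n\}$ |
| $2\le T\lesssim\Delta^{-2}$ | $\min\{KnD/B,\ n(K^2/(TB))^{1/3},\ nK/\sqrt{TB\Delta},\ N\sqrt T\}$ |
| $T\gtrsim\Delta^{-2}\log n$ | none |

Two visits already cap the price at a level that does not depend on $D$. Under a constant gap, logarithmically many visits give the rate $\tilde O(\sqrt{KnD})$ for all classes at once. This holds even when $K>T$, so that no task can try all of its arms.

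Lastly, we show that this conclusion fails in the concurrent setting. The order of interactions therefore changes the optimal regret by a polynomial factor.

## 2 Related Work

Hierarchical Bayesian methods [4, 17, 19, 23] learn the parameters of a task prior whose form is given. In contrast, we treat the form of the model as unknown.

Foster, Krishnamurthy and Luo [13] asked whether a contextual bandit algorithm can adapt to the smallest realizable class in a nested sequence. The closest work to ours is by Marinov and Zimmert [21], who answered negatively and identified the trade-off in the first row of the table. Their upper bound remains valid with repeated visits but gains nothing from them. Positive results have needed eigenvalue conditions on linear classes [12], separation between classes [16], or gradually growing classes with diminishing returns [18]. We put no condition on the classes. Adaptation to unknown misspecification of one known class is studied in [11].

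As noted in [18], a central obstacle is that observed squared residuals mix prediction error with unknown noise. Separating the two by replication is the classical lack-of-fit test [10]. Replication also helps in distribution-free inference [20]. Our problem is to run such a test while the predictor changes, the tasks interleave, and every replicate costs regret.

We borrow several other ideas. The action distribution is inverse gap weighting [1, 14]. Heavy-tailed action repetition was used in [8] for exploration in reinforcement learning. Our predictor follows the approach of [6] to competing under several losses at once. The main lower bound combines the safe-arm construction of [21] with a soft-covering argument [7]. The logarithmic threshold is analogous to the detection threshold for sparse mixtures [9].

## 3 Multi-task MAB with an Unknown Model

In this section, we set up the problem. Task $i\in[N]$ has metadata $\mathbf x_i$ and mean rewards $\boldsymbol r_i\in[0,1]^K$, where $K\ge2$. Pulls of arm $a$ in task $i$ are independent draws from an arbitrary distribution on $[0,1]$ with mean $r_{i,a}$.

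At decision point $j\in[n]$, the agent sees the task index $i(j)$ and its metadata, pulls an arm $A_j$, and observes the reward. The tasks and their order are arbitrary but fixed in advance, and each task appears $T$ times. The agent knows $N$, $T$ and $K$.

Let $W$ be the largest number of tasks that are simultaneously started and unfinished. In the *sequential* setting, $W\le1$. In the *concurrent* setting, each of $T$ rounds visits every task once, and $W\le N$.

With gaps $\Delta_{i,a}=\max_{a'}r_{i,a'}-r_{i,a}$, the regret is
$$\mathrm{Reg}=\mathbb E\sum_{j=1}^n\Delta_{i(j),A_j}.$$
Its average over a task distribution is the Bayes regret of [23].

**Models.** The agent has a countable set $\mathcal F$ of functions from metadata to $[0,1]^K$, with positive weights $\pi(f)$ summing to at most one. Define
$$D(f)=1+\log\frac1{\pi(f)},\qquad \varepsilon(f)^2=\frac1N\sum_{i=1}^N\|\boldsymbol r_i-f(\mathbf x_i)\|_2^2 .$$
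For finite classes $\mathcal F_1,\mathcal F_2,\dots$, one can take $D(f)\le1+\log(m(m+1)|\mathcal F_m|)$ on $\mathcal F_m$. Bounded linear or logistic models with $d$ parameters enter through a fine net, with $D=\tilde O(d)$. The quantity $\varepsilon(f)$ includes both model bias and random effects.

**Near ties.** For $h>0$, let
$$\phi_i(h)=\max\{\Delta_{i,a}:\Delta_{i,a}\le h\},\qquad \Phi(h)=T\sum_i\phi_i(h).$$
We always have $\Phi(h)\le nh$. If all nonzero gaps are at least $\Delta$, then $\Phi(h)=0$ for $h<\Delta$.

Throughout, $\lambda=6\log(en)$ and $\mathcal G=\{1,2,4,\dots,2^{\lceil\log_2n\rceil}\}$, so $|\mathcal G|\le\lambda$. The letters $c$ and $C$ denote positive universal constants, and $\tilde O,\tilde\Omega$ hide powers of $\lambda$. Division by zero gives $+\infty$.

## 4 Algorithm: Replicated Inverse Gap Weighting

### 4.1 General framework

The algorithm makes a new choice only at certain decision points, which we call *fresh*. At a fresh point $j$, a predictor uses the past and the current metadata to output $\hat{\boldsymbol r}_j\in[0,1]^K$. Let $g_{j,a}=\max_{a'}\hat r_{j,a'}-\hat r_{j,a}$, and let $\eta$ be the current exploration rate. Fix one greedy arm. Give every other arm the probability
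$$p_{j,a}=\frac{\eta}{K(g_{j,a}+\eta)},$$
and give the greedy arm the remainder, which is at least $1/K$. Then
$$p_{j,a}\ge\frac{\eta}{K(g_{j,a}+\eta)}\ \text{ for all }a,\qquad \sum_ap_{j,a}g_{j,a}\le\eta. \tag{1}$$

The algorithm draws $A_j\sim p_j$ and an independent integer $L_j\ge2$ with $\mathbb P(L_j\ge\ell)=2/\ell$ for integers $\ell\ge2$. It then starts a *run*: arm $A_j$ is pulled at $L_j$ consecutive visits to this task, or until the task ends.

> **Algorithm 1.** *Input:* a budget $B\ge\sqrt{Kn}$ and a predictor.
>
> Set $\eta=B/n$ and start an epoch. At each decision point $J$, say the $t$-th visit to task $i$:
>
> 1. If $\eta\ge\sqrt{K/T}$, hand all remaining visits to independent copies of MOSS [2], one per task, and stop. We call this the *fallback*.
> 2. If task $i$ has an unfinished run, continue it. Otherwise, if $t>\lceil T/2\rceil$, repeat the arm of visit $t-\lceil T/2\rceil$. Otherwise $J$ is fresh: start a run and pass its first reward to the predictor.
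> 3. If a test in Section 4.2 raises an alarm, double $\eta$ and start a new epoch at $J+1$.

### 4.2 Lack-of-fit tests

Fix the current point $J$ and a fresh point $j\le J$. The *lag* $\ell_j$ is the number of visits to task $i(j)$ among $j,\dots,J$. Run $j$ has so far produced $\min(L_j,\ell_j)$ rewards.

Let $\bar\xi_{j,t}$ be the mean of its first $t$ rewards minus $\hat r_{j,A_j}$, and let $s^2_{j,t}$ be their unbiased sample variance. The run is *flagged* if $t\bar\xi_{j,t}^2\ge4\lambda$ for some $t\le\min(L_j,\ell_j)$. For $\kappa\in\{0,1\}$, its score is
$$Y_j=\begin{cases}16\lambda&\text{if the run is flagged},\\ \kappa\,\mathbb I(L_j\ge\ell_j\ge2)\,\big(\ell_j\bar\xi_{j,\ell_j}^2-s^2_{j,\ell_j}\big)&\text{otherwise.}\end{cases}$$

There is one test for each $h\in\eta\mathcal G$ and each $\kappa$. It raises an alarm if
$$\hat S:=\sum_j\frac{Y_j}{p_{j,A_j}(g_{j,A_j}+h)}>36\lambda^2b,\qquad\text{where } b=n\eta+\kappa K\sqrt{\frac N{\eta h}} . \tag{2}$$
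The sum runs over the fresh points of the current epoch.

The law of $L_j$ is chosen for the following reason. A prediction error $e$ is flagged after about $\lambda/e^2$ pulls, and a run lasts that long with probability about $e^2/\lambda$. Flags therefore measure squared error at all scales above $\sqrt{\lambda/T}$ at once. The second line of the score measures smaller errors, at the cost of extra noise.

### 4.3 A predictor for model selection

Keep weights $q(f,\beta)$ on $\mathcal F\times\mathcal G$, initially $\pi(f)/|\mathcal G|$. At a fresh point with metadata $\mathbf x$, predict a solution $\hat{\boldsymbol r}$ of
$$\hat r_a=\frac{\sum_{f,\beta}q(f,\beta)f_a(\mathbf x)/(g_a+\beta\eta)}{\sum_{f,\beta}q(f,\beta)/(g_a+\beta\eta)},\qquad g_a=\max_{a'}\hat r_{a'}-\hat r_a,\qquad a\in[K]. \tag{3}$$
A solution exists in $[0,1]^K$ by Brouwer's theorem, and we take the lexicographically smallest. After arm $A$ returns its first reward $R$, multiply $q(f,\beta)$ by $e^{\omega_\beta y_f}$, where
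$$\omega_\beta=\frac{\eta}{K(g_A+\beta\eta)p_A},\qquad y_f=\frac{(\hat r_A-R)^2-(f_A(\mathbf x)-R)^2}{2}.$$

## 5 Regret Analysis

In this section, we state the upper and lower bounds and combine them. Define the instance-dependent quantity
$$P=\min\Big\{\inf_{h>0}\Big[\Phi(h)+\frac{nK}{\sqrt{(T-1)Bh}}\Big]+W,\ \ \Phi\big(17\sqrt{\lambda/T}\big)+W\sqrt T\Big\}.$$

**Theorem 1.** *For every instance, every order and every $f\in\mathcal F$, Algorithm 1 with the predictor (3) satisfies*
$$\mathrm{Reg}=\tilde O\Big(B+\min\big\{\sqrt{KnD(f)}+n\varepsilon(f),\ N\sqrt{KT}\big\}+\min\Big\{\frac{KnD(f)}B,\ P\Big\}\Big).$$

The middle term is the better of pooling through the model and treating the tasks separately. The last term is the price of model selection.

Suppose the setting is sequential and all nonzero gaps are at least $\Delta\ge0$. Choosing $h=(K^2/((T-1)B))^{1/3}$, or $h\uparrow\Delta$, or the second branch gives $P=\tilde O(P_\Delta+\sqrt T)$, where
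$$P_\Delta=\min\Big\{n\Big(\frac{K^2}{(T-1)B}\Big)^{1/3},\ \frac{nK}{\sqrt{(T-1)B\Delta}},\ N\sqrt T\Big\}.$$
The term $\sqrt T$ is at most $B$ and can be dropped.

For the lower bounds, let the metadata be a list $\mathbf x=(\mathbf x^0,\dots,\mathbf x^M)$ of vectors in $[0,1]^K$. Put $f_m(\mathbf x)=\mathbf x^m$ and $D=\log M$. Let $\mathrm{WR}(\varepsilon,\Delta)$ be an algorithm's worst regret over Bernoulli instances with $\min_m\varepsilon(f_m)\le\varepsilon$ and all nonzero gaps at least $\Delta$.

**Theorem 2.** *Let $N\ge2$, $M\ge(nK)^5$ and $0\le\Delta\le1/8$. The following hold for every order and every algorithm.*

*(a) $\mathrm{WR}(\varepsilon,0)\ge c\min\{\sqrt{KnD/\log K}+n\varepsilon,\ N\sqrt{KT},\ n\}$.*

*(b) $\mathrm{WR}(0,\Delta)\ge c\min\{\sqrt{KnD/\log(NK)},\ NK,\ n\}$.*

*(c) Let $B\ge\sqrt{Kn}$. Suppose the regret is at most $B$ whenever $\varepsilon(f_0)=0$ and all nonzero gaps are at least $\Delta$. Then*
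$$B+\mathrm{WR}(0,\Delta)\ge c\,e^{-128T\Delta^2}\min\{KnD/B,\ P_\Delta\}.$$
*In the concurrent setting, also $B+\mathrm{WR}(0,\Delta)\ge c\min\{KND/B,\ N\}$.*

Parts (a) and (b) use standard constructions (compare [3, 15]) and give the rates to aim for. In particular, by (b), a gap does not improve the rate $\sqrt{KnD}$ while that rate is below $\min\{NK,n\}$. Part (c) is the main lower bound. Its hard instances have i.i.d. tasks, as in [23].

Taking $\pi(f_0)=1/2$ and $\pi(f_m)=1/(2M)$ in Theorem 1, and comparing with (a) and (c), gives the frontier.

**Corollary 1** (Pareto frontier)**.** *In the setting of Theorem 2, consider sequential tasks and algorithms with regret $\tilde O(B)$ under $f_0$. Up to powers of $\log(nK)$, the best achievable value of $B+\mathrm{WR}(\varepsilon,0)$ is*
$$B+\min\{\sqrt{KnD}+n\varepsilon,\ N\sqrt{KT},\ n\}+\min\{KnD/B,\ P_0\}.$$

For example, if $T\ge2$ and $B=N^{3/4}\sqrt{KT}$, then $P_0=O(B)$. Selecting among arbitrarily complex models then costs as much as solving $N^{3/4}$ of the tasks separately. This upper bound holds for every order when $KT\ge\sqrt N$, because then $W\le B$.

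**Corollary 2** (Phase transition)**.** *Suppose all nonzero gaps are at least $\Delta\in(0,1/8]$.*

*(i) In the sequential setting with $T>289\lambda/\Delta^2$, Algorithm 1 with $B=\sqrt{Kn}$ has regret $\tilde O(\sqrt{KnD(f)}+n\varepsilon(f))$ for all $f\in\mathcal F$ simultaneously. It does not need to know $\Delta$.*

*For the next two parts, fix $K$ and $\Delta$, let $n\to\infty$, and take any algorithm with regret $\tilde O(\sqrt n)$ under $f_0$.*

*(ii) If $T\le\log n/(2048\Delta^2)$ and $D\asymp n^{1/4}$, then $\mathrm{WR}(0,\Delta)=\tilde\Omega(n^{11/16})$ in every order, although $\sqrt{KnD}\asymp n^{5/8}$.*

*(iii) In the concurrent setting with $T=\tilde O(1)$ and $D\asymp\sqrt n$, we have $\mathrm{WR}(0,\Delta)=\tilde\Omega(n)$, although $\sqrt{KnD}\asymp n^{3/4}$.*

*Proof.* In (i), $\Phi(17\sqrt{\lambda/T})=0$, so $P\le\sqrt T\le B$. In (ii), the minimum in Theorem 2(c) is $\tilde\Omega(n^{3/4})$ and the exponential factor is at least $n^{-1/16}$. Part (iii) follows from the last claim of Theorem 2(c). □

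A strict gap is not essential in (i). It suffices that $\Phi(17\sqrt{\lambda/T})=\tilde O(\sqrt{Kn})$. This holds, for instance, if $N\le KT$ and the fraction of tasks with a nonzero gap of at most $h$ is $O(h)$.

## 6 Discussion

Repeated measurements let an agent check its predictions without first learning a better model. This confirms the intuition of [23] and shows how far it goes.

Several questions remain open. We locate the transition only up to a constant factor in $T$, and our bounds do not match for $1\ll T\Delta^2\lesssim\log n$. The concurrent frontier is only partly determined. The predictor (3) is not computationally efficient in general, although Proposition 1 below applies to any efficient predictor, such as the posterior mean of a linear mixed model clipped to $[0,1]$. Finally, we assume bounded rewards and have not optimized constants or logarithms.

## A Main Proof

### A.1 Upper bound

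We first fix some notation. For a fresh point $j$, let $\eta_j$ be the rate in force, and define the errors $e_{j,a}=r_{i(j),a}-\hat r_{j,a}$ and the expected gap $\rho_j=\sum_ap_{j,a}\Delta_{i(j),a}$. For $\beta\ge1$, set
$$\hat{\mathcal E}_\beta=\sum_{j\text{ fresh}}\sum_a\frac{\eta_j\,e_{j,a}^2}{K(g_{j,a}+\beta\eta_j)},\qquad \mathcal E_\beta=\mathbb E\hat{\mathcal E}_\beta .$$
By (1), $\mathcal E_\beta$ is at most the ordinary squared error $\mathbb E\sum_{j\text{ fresh}}e_{j,A_j}^2$.

We use four lemmas, which are proved in Appendix B. The first says that, apart from near ties and exploration, only large errors cause regret.

**Lemma 1** (Regret of one decision)**.** *For every fresh $j$ and every $h>0$,*
$$\rho_j\le\phi_{i(j)}(4h)+4\eta_j+2\sum_a\frac{e_{j,a}^2\,\mathbb I(|e_{j,a}|>h)}{g_{j,a}+h}.$$

Call an error $e$ *detectable* at lag $\ell$ if $\ell e^2\ge9\lambda$, or if $\kappa=1$ and $\ell\ge2$.

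**Lemma 2** (Moments of a score)**.** *For a run with error $e$ and lag $\ell$, we have $-1/2\le Y\le16\lambda$ and*
$$e^2\,\mathbb I(e\text{ is detectable})-\frac1n\le\mathbb EY\le35e^2+\frac1n,\qquad \mathbb E|Y|\le\mathbb EY+\frac{2\kappa}\ell .$$

**Lemma 3** (Validity of the tests)**.** *With probability at least $1-1/n$, every test at every decision point satisfies the following, where $j$ ranges as in (2).*

*(i) If it raises an alarm, then $\sum_{j,a}e_{j,a}^2/(g_{j,a}+h)\ge n\eta$.*

*(ii) If it does not, then $\sum_{j,a}e_{j,a}^2\,\mathbb I(e_{j,a}\text{ is detectable})/(g_{j,a}+h)\le139\lambda^2b$.*

**Lemma 4** (Error of the predictor)**.** *For all $f\in\mathcal F$ and $\beta\in\mathcal G$, the predictor (3) satisfies*
$$\mathcal E_\beta\le2\log\frac\lambda{\pi(f)}+\frac{n\varepsilon(f)^2}{K\beta}.$$

The first three lemmas give a guarantee that needs no prior bound on the predictor's error.

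**Proposition 1.** *For any predictor and any $\beta\ge1$, Algorithm 1 satisfies*
$$\mathrm{Reg}\le C\lambda^4\Big(\beta B+\min\{\sqrt{Kn\mathcal E_1},\ N\sqrt{KT}\}+\min\{Kn\mathcal E_\beta/B,\ P\}\Big).$$

*Proof.* We work on the event of Lemma 3 until the last step. An epoch before the fallback has $2^k\sqrt{K/n}\le\eta<\sqrt{K/T}$, where $k$ is the number of earlier alarms. So there are at most $\lambda$ such epochs.

**The exploration rate.** Since $h\ge\eta$, an alarm implies $n\eta\le K\hat{\mathcal E}_1/\eta$, that is, $n\eta\le(Kn\hat{\mathcal E}_1)^{1/2}$. Alarms occur only while $n\eta<N\sqrt{KT}$. Hence at all times
$$n\eta\le U:=B+2\min\big\{(Kn\hat{\mathcal E}_1)^{1/2},\ N\sqrt{KT}\big\}. \tag{4}$$

**The regret of one epoch.** Only the last point of an epoch can raise an alarm, and it contributes at most $1$ to $\sum\rho_j$. Let $J$ be the last point of the epoch without an alarm, if there is one, and compute lags at $J$. Fresh points lie in the first $\lceil T/2\rceil$ visits of a task. So $\ell_j>T/2$ whenever task $i(j)$ is finished by $J$. We bound the sum of $\rho_j$ over the fresh $j\le J$ of this epoch in two ways.

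First, suppose $T\ge2$ and fix $h_0\in(0,1]$. Let $h$ be the largest element of $\eta\mathcal G$ not exceeding $\max\{\eta,h_0/4\}$. Then $h\ge h_0/8$ and $\Phi(4h)\le\Phi(h_0)+4n\eta$. The test with this $h$ and $\kappa=1$ has
$$b\le n\eta+\sqrt8\,nK/\sqrt{TBh_0}.$$
Every error with lag at least two is detectable. A fresh point with lag one is the latest visit of an unfinished task, so there are at most $W$ of them. Lemmas 1 and 3(ii) give
$$\sum_j\rho_j\le C\lambda^2\Big(U+\Phi(h_0)+\frac{nK}{\sqrt{TBh_0}}+W\Big). \tag{5}$$
For $h_0>1$, (5) holds because $\sum_j\rho_j\le\Phi(1)$.

Second, for any $T$, use the test with $h=\eta$ and $\kappa=0$, which has $b=n\eta$. Apply Lemma 1 at $h_j=\max\{\eta,3\sqrt{\lambda/\ell_j}\}$. Errors larger than $h_j$ are detectable. Separating finished from unfinished tasks, and using $\sum_{\ell\le T}\ell^{-1/2}\le2\sqrt T$, we get
$$\sum_j\phi_{i(j)}(4h_j)\le4n\eta+\Phi(17\sqrt{\lambda/T})+24W\sqrt{\lambda T}.$$
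Since $h_j\ge\eta$, Lemma 3(ii) yields
$$\sum_j\rho_j\le C\lambda^2\big(U+\Phi(17\sqrt{\lambda/T})+W\sqrt T\big). \tag{6}$$

Summing the better of (5) and (6) over the epochs gives
$$\sum_{j\text{ fresh}}\rho_j\le C\lambda^3(U+P). \tag{7}$$

**A direct bound.** The map $\eta\mapsto\eta/(g+\beta\eta)$ is nondecreasing, and $\eta_j\ge B/n$. So Lemma 1 at $h=\beta B/n$ gives
$$\sum_{j\text{ fresh}}\rho_j\le4\beta B+4U+2Kn\hat{\mathcal E}_\beta/B. \tag{8}$$

**From fresh points to all points.** The length $L_j$ is independent of $A_j$ and of the past, and $\mathbb E\min(L_j,T)\le2(1+\log T)\le\lambda/3$. The repeated arms in step 2 copy distinct earlier pulls made in runs, so they at most double the regret. The expected regret before the fallback is thus at most $\lambda\,\mathbb E\sum_{j\text{ fresh}}\rho_j$.

Given that the fallback starts, its expected regret is at most $\min\{n,CN\sqrt{KT}\}$ by Lemma 8. On the event of Lemma 3, it starts only if $N\sqrt{KT}\le U$, by (4). The complement of that event contributes $O(\lambda)$ in total.

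We finish by taking the smaller of (7) and (8) and applying Jensen's inequality, since the resulting bound is concave in $(\hat{\mathcal E}_1,\hat{\mathcal E}_\beta)$. □

*Proof of Theorem 1.* Write $D=D(f)$ and $\varepsilon=\varepsilon(f)$. Let $\beta$ be the smallest element of $\mathcal G$ with $\beta B\ge n\varepsilon$. It exists because $\varepsilon\le\sqrt K$. Then $\beta B\le B+2n\varepsilon$, and Lemma 4 gives
$$\sqrt{Kn\mathcal E_1}\le\tilde O(\sqrt{KnD})+n\varepsilon,\qquad Kn\mathcal E_\beta/B\le\tilde O(KnD/B)+n\varepsilon .$$
By Proposition 1,
$$\mathrm{Reg}=\tilde O\big(B+\sqrt{KnD}+n\varepsilon+\min\{KnD/B,P\}\big).$$
Also, $P\le18N\sqrt{\lambda T}$ always holds. So Proposition 1 with $\beta=1$ gives $\mathrm{Reg}=\tilde O(B+N\sqrt{KT})$. The smaller of these two bounds proves the theorem. □

### A.2 Lower bound

We prove Theorem 2(c) here, and parts (a) and (b) in Appendix B.6. The idea is to hide a few good arms without changing the average reward of any arm. Set
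$$h=\max\Big\{\Delta,\ \frac18\min\Big\{\Big(\frac{K^2}{(T-1)B}\Big)^{1/3},\frac1{\sqrt T}\Big\}\Big\},\qquad \Gamma=e^{128Th^2},$$
$$\theta=\frac{2^{-11}}\Gamma\min\Big\{1,\ \frac{KD}{Bh},\ \frac K{\sqrt{(T-1)Bh^3}}\Big\}.$$
Then $h\le1/8$ and $Th^2\le T\Delta^2+1/64$. Moreover, $nh\ge P_\Delta/8$ and $nK/\sqrt{(T-1)Bh}\ge P_\Delta$. It therefore suffices to prove
$$B+\mathrm{WR}(0,\Delta)\ge n\theta h/100. \tag{9}$$

We may assume $n\theta h\ge64B$. Then $nh/\Gamma\ge\sqrt n$, so $\sqrt{NTh^2}\ge\Gamma\ge Th^2$, and hence $N\ge Th^2$. It follows that
$$\theta N\ge\frac{64B}{Th}\ge64\sqrt{\frac N{Th^2}}\ge64. \tag{10}$$

**The instances.** Arm 1 always has mean $1/2+h$. We call the other arms *risky*. Under $f_0$ they have mean $1/2$. For a binary array $z=(z_{i,a})_{i\in[N],a\ge2}$, define alternative means
$$r_{i,a}(z)=\frac{1+u_{i,a}}2,\qquad u_{i,a}=8h\,(z_{i,a}-\theta/K).$$
An arm with $z_{i,a}=1$ is *good*, and it beats arm 1 by at least $h$. In all these instances, every nonzero gap is at least $h\ge\Delta$.

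Draw independent arrays $z^1,\dots,z^M$ with i.i.d. Bernoulli$(\theta/K)$ entries, and set $\mathbf x_i^m=\boldsymbol r_i(z^m)$. Let $\mathbf x_i^0$ be the vector of null means. A *transcript* $\omega$ is a sequence of $n$ arms and binary rewards. Let $\mathbb P_m$ be the joint law of the metadata and the transcript when $f_m$ is true. For $m\ge1$,
$$\frac{d\mathbb P_m}{d\mathbb P_0}=\Lambda(z^m,\omega),\qquad \Lambda(z,\omega)=\prod_{j:A_j\ge2}\big(1+u_{i(j),A_j}(2R_j-1)\big).$$
Write $\mathbb E_z$ for expectation over a further independent copy $z$, with $\omega$ held fixed.

**Lemma 5** (Typical transcripts)**.** *Let $\Omega$ be the set of transcripts that have at most $\theta n/8$ risky pulls and satisfy $\mathbb E_z\Lambda\ge e^{-3/4}$ and $\mathbb E_z\Lambda^2\le e\sqrt M$. Then $\mathbb P_0(\omega\in\Omega)\ge5/8$.*

*Proof of Theorem 2(c).* The set $\Omega$ does not depend on the metadata. For each fixed $\omega\in\Omega$, Lemma 7 gives
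$$\mathbb P\Big(\frac1M\sum_{m=1}^M\Lambda(z^m,\omega)<\frac12e^{-3/4}\Big)\le\exp\Big(-\frac{M(\mathbb E_z\Lambda)^2}{8\,\mathbb E_z\Lambda^2}\Big)\le e^{-\sqrt M/100}.$$
There are $(2K)^n$ transcripts. Since $M\ge(nK)^5$, and $N\ge64$ by (10), we have $(2K)^ne^{-\sqrt M/100}\le1/8$. So with probability at least $7/8$ over the metadata, the average likelihood ratio is at least $e^{-3/4}/2$ on all of $\Omega$. This uniformity allows the algorithm to use the metadata in any way.

Let $\bar{\mathbb P}=M^{-1}\sum_{m\ge1}\mathbb P_m$. By Lemma 5,
$$\bar{\mathbb P}(\omega\in\Omega)\ge\Big(\frac58-\frac18\Big)\frac{e^{-3/4}}2>0.11 .$$
Under $\bar{\mathbb P}$, each task independently has a good arm with probability $1-(1-\theta/K)^{K-1}\ge\theta/2$. By the Chernoff bound and (10), fewer than $\theta N/4$ tasks have one with probability at most $e^{-\theta N/16}<0.02$.

Thus, with probability at least $0.09$, arm 1 is pulled at least $\theta n/8$ times in tasks that have a good arm. The average regret is at least $0.09\,\theta nh/8$, which proves (9).

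In the concurrent setting, the first round is itself a problem with $T=1$, and its regret under $f_0$ is at most $B$. Applying the bound just proved to that round gives the last claim. □

## B Proof of Lemmas and Remaining Claims

### B.1 Proof of Lemma 1

Drop the indices $j$ and $i(j)$, and let $\gamma=\max_a(|e_a|-g_a)$. If $a^*$ is a best arm, then
$$\Delta_a=(e_{a^*}-g_{a^*})-(e_a-g_a)\le2\gamma+2g_a .$$

Suppose $\gamma\le h$. An arm with $\Delta_a>4h$ then has $\Delta_a\le\Delta_a/2+2g_a$, so $\Delta_a\le4g_a$. Every other arm has $\Delta_a\le\phi(4h)$.

Suppose instead that $\gamma>h$. The arm $a'$ attaining $\gamma$ has $|e_{a'}|>g_{a'}+h$, so $\gamma\le|e_{a'}|\le e_{a'}^2/(g_{a'}+h)$.

In both cases, averaging over $a\sim p$ and using (1) proves the claim. □

### B.2 Proof of Lemma 2

Attach $T$ i.i.d. potential rewards to the run, independent of $L$. Let $F$ be the event that the run is flagged, and let
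$$V=\kappa\,\mathbb I(L\ge\ell\ge2)(\ell\bar\xi_\ell^2-s_\ell^2).$$
Since $s_\ell^2\le1/2$, we have $-1/2\le V\le T$. Outside $F$, also $V\le4\lambda$. This gives the range of $Y$.

The score is negative only if $\kappa=1$ and $L\ge\ell\ge2$. Hence $\mathbb E|Y|\le\mathbb EY+2\kappa/\ell$. Also, $\mathbb E(\ell\bar\xi_\ell^2-s_\ell^2)=\ell e^2$ for $\ell\ge2$, so
$$\mathbb EV=2\kappa e^2\,\mathbb I(\ell\ge2).$$

Let $\mathcal B$ be the event that $|\bar\xi_t-e|>\sqrt{\lambda/t}$ for some $t\le T$. Hoeffding's inequality gives $\mathbb P(\mathcal B)\le2T\exp(-2\lambda)$, so $(17\lambda+T)\mathbb P(\mathcal B)\le1/n$.

**Upper bound.** On $F\setminus\mathcal B$ we have $Le^2\ge\lambda$, an event of probability at most $2e^2/\lambda$. Since $Y\le V+(16\lambda+1/2)\mathbb I(F)$, we obtain $\mathbb EY\le35e^2+1/n$.

**Lower bound.** Suppose first that $\ell e^2\ge9\lambda$, and put $t_0=\lceil9\lambda/e^2\rceil\le\ell$. Outside $\mathcal B$, the run is flagged if $L\ge t_0$. If $L<t_0$, then $Y\ge0$. Therefore
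$$Y\ge16\lambda\,\mathbb I(L\ge t_0)-17\lambda\,\mathbb I(\mathcal B).$$
As $\mathbb P(L\ge t_0)=2/t_0\ge e^2/(9\lambda)$, we get $\mathbb EY\ge e^2-1/n$.

Next suppose that $\ell e^2<9\lambda$, $\kappa=1$ and $\ell\ge2$. Outside $\mathcal B$ we have $V\le\ell\bar\xi_\ell^2\le16\lambda$. So $Y\ge V-T\,\mathbb I(\mathcal B)$, and $\mathbb EY\ge2e^2-1/n$.

In the remaining case the error is not detectable, $V=0$, and $Y\ge0$. □

### B.3 Proof of Lemma 3

Fix an epoch number, a test $(h,\kappa)$ and a point $J$. Then $\eta$, $b$ and all lags are deterministic. Use the filtration that reveals $A_j$, $L_j$ and all potential rewards of run $j$ at time $j$. Let $\mathbb E_j$ denote conditional expectation just before time $j$. Whether $j$ is a fresh point of the given epoch is predictable, and $Y_j$ is measurable at time $j$. All sums below are over such points $j\le J$.

Define
$$w_j=\frac1{p_{j,A_j}(g_{j,A_j}+h)},\qquad m_j=\mathbb E_j(w_jY_j),\qquad \bar S=\sum_jm_j .$$
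By (1) and $h\ge\eta\ge\sqrt{K/n}$, both $w_j$ and $K/h$ are at most $K/\eta\le n\eta\le b$. Since $m_j=\sum_a\mathbb E_j(Y_j\mid A_j=a)/(g_{j,a}+h)$, Lemma 2 gives
$$\sum_{j,a}\frac{e_{j,a}^2\,\mathbb I(e_{j,a}\text{ is detectable})}{g_{j,a}+h}-b\ \le\ \bar S\ \le\ 35\sum_{j,a}\frac{e_{j,a}^2}{g_{j,a}+h}+b. \tag{11}$$
The same lemma gives $|w_jY_j-m_j|\le32\lambda b$ and
$$\mathbb E_j\big[(w_jY_j)^2\big]\le\frac{16\lambda K}\eta\Big(m_j+\frac{2\kappa K}{h\ell_j}\Big).$$

Lags within a task are distinct, so $\sum_j2/\ell_j\le N\lambda$. Apply Lemma 6 to both signs with $\mu=1/(32\lambda b)$. With probability at least $1-2\exp(-\lambda)$,
$$|\hat S-\bar S|\le\frac K{2\eta b}\Big(\bar S+\frac{\kappa KN\lambda}h\Big)+32\lambda^2b\le\frac{\max(\bar S,0)}2+33\lambda^2b .$$
The last step uses $b^2\ge\kappa K^2N/(\eta h)$. A union bound over epochs, tests and points has failure probability at most $4\lambda^2n\exp(-\lambda)\le1/n$.

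On the remaining event, an alarm implies $\bar S>2\lambda^2b\ge72b$, and no alarm implies $\bar S\le138\lambda^2b$. Both claims now follow from (11). □

### B.4 Proof of Lemma 4

By (1), $0<\omega_\beta\le1$, so $e^{\omega_\beta y}\le1+\omega_\beta(e^y-1)$ for all real $y$. By (3), $\hat r_A$ is the average of the values $f_A(\mathbf x)$ under weights proportional to $q(f,\beta)\omega_\beta$. The function $v\mapsto\exp(-(v-R)^2/2)$ is concave on $[0,1]$. Jensen's inequality therefore gives
$$\sum_{f,\beta}q(f,\beta)\,\omega_\beta\,(e^{y_f}-1)\le0 .$$
Hence the total weight never increases, and each weight stays at most one. For every $(f,\beta)$, this means
$$\sum_{j\text{ fresh}}2\,\omega_{j,\beta}\,y_{j,f}\le2\log(\lambda/\pi(f)).$$
The conditional mean of the $j$-th term is
$$\sum_a\frac{\eta_j}{K(g_{j,a}+\beta\eta_j)}\Big[e_{j,a}^2-\big(f_a(\mathbf x_{i(j)})-r_{i(j),a}\big)^2\Big].$$
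Each coefficient is at most $1/(K\beta)$, and each task has at most $T$ fresh points. Taking expectations proves the lemma. □

### B.5 Proof of Lemma 5

We work under $\mathbb P_0$, with $z$ independent of everything else. Each risky pull costs $h$, so the expected number of risky pulls is at most $B/h\le\theta n/64$. Their number exceeds $\theta n/8$ with probability at most $1/8$.

For a pair $s=(i,a)$ with $a\ge2$, let $\Lambda_{s,t}$ be the factor of $\Lambda$ contributed by arm $a$ in the first $t$ visits to task $i$. Let $I_{s,t}$ indicate that this arm is pulled at visit $t$. Then
$$\Lambda_{s,t}-\Lambda_{s,t-1}=I_{s,t}\,u_s\,\sigma_{s,t}\,\Lambda_{s,t-1},$$
where $\sigma_{s,t}$ is a new uniform sign. We have $\mathbb Eu_s=0$, $|u_s|\le8h$ and $v:=\mathbb Eu_s^2\le64h^2\theta/K$.

**The likelihood ratio.** Put $V_{s,t}=\mathbb E(\Lambda_{s,t}-1)^2$, which is nondecreasing in $t$. Using $x^2\le2+2(x-1)^2$ and the independence of $u_s$ and $I_{s,t}$,
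$$V_{s,t}-V_{s,t-1}=\mathbb E\big(I_{s,t}u_s^2\Lambda_{s,t-1}^2\big)\le2v\,\mathbb EI_{s,t}+128h^2V_{s,t-1}.$$
Iterating gives $V_{s,T}\le2v\Gamma\sum_t\mathbb EI_{s,t}$. By the choice of $\theta$,
$$\sum_sV_{s,T}\le128\,\Gamma h\theta B/K\le D/16. \tag{12}$$

**The averaged likelihood ratio.** Put $\bar\Lambda_{s,t}=\mathbb E_z\Lambda_{s,t}$. Because $\mathbb E_zu_s=0$, its increment is
$$I_{s,t}\,\sigma_{s,t}\,\mathbb E_z\big[u_s(\Lambda_{s,t-1}-1)\big].$$
This vanishes at $t=1$. For later $t$, its second moment is at most $vV_{s,T}$ by Cauchy–Schwarz. Writing $y_s=\bar\Lambda_{s,T}-1$, we obtain
$$\mathbb E\sum_sy_s^2\le(T-1)v\sum_sV_{s,T}\le2^{13}\,\Gamma(T-1)h^3\theta^2B/K^2\le2^{-9}. \tag{13}$$
At most one of these martingales moves at each decision point, so $\mathbb E(\sum_sy_s)^2=\mathbb E\sum_sy_s^2$.

By Markov's inequality, (12) and (13), the following all hold except with probability $1/8+1/64$:
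$$\sum_s\mathbb E_z(\Lambda_{s,T}-1)^2\le\frac D2,\qquad \sum_sy_s^2\le\frac14,\qquad \Big|\sum_sy_s\Big|\le\frac12 .$$
The entries of $z$ are independent, and $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. On this event, therefore,
$$\log\mathbb E_z\Lambda=\sum_s\log(1+y_s)\ge-\frac34,$$
$$\log\mathbb E_z\Lambda^2\le\sum_s\big[\mathbb E_z(\Lambda_{s,T}-1)^2+2y_s\big]\le\frac D2+1 .$$
The total failure probability is at most $1/8+1/8+1/64<3/8$. □

### B.6 Proof of Theorem 2(a) and (b)

Any list of at most $M$ reward configurations can be written into the metadata, so that each is realized by some $f_m$. The metadata then do not reveal which configuration is true. Tasks left over in the constructions below are given equal means on all arms.

**Part (a).** Let $m=\min\{N,\lfloor D/\log K\rfloor\}$, and form $m$ groups of $\lfloor N/m\rfloor$ tasks. Each group has $t\ge n/(2m)$ visits. Give each group an independent instance from Lemma 9 with $\delta=\frac14\min\{1,\sqrt{K/t}\}$. There are $K^m\le M$ configurations. The other groups can be simulated as internal randomness, so Lemma 9 applies to each group. The regret is at least $c\min\{n,\sqrt{Knm}\}$.

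Next, let $f_1$ predict $1/2$ everywhere. Give each task its own independent instance from Lemma 9 with $\delta=\frac14\min\{\varepsilon,1,\sqrt{K/T}\}$. Then $\varepsilon(f_1)\le\varepsilon$, and the regret is at least $n\delta/5$. The larger of the two bounds proves (a).

**Part (b).** Let
$$m=\min\{\lfloor N/2\rfloor,\lfloor D/\log(NK)\rfloor\},\qquad k=\min\big\{1+\lceil\sqrt{n/(Km)}\rceil,\ \lfloor N/m\rfloor\big\}\ge2 .$$
Form $m$ groups of $k$ cells, each cell holding $\lfloor N/(mk)\rfloor$ tasks. Arm 1 has mean $1/2$ and the other arms have mean $0$, with one exception per group. The exception is a hidden (cell, risky arm) pair with mean $1$, chosen independently and uniformly from the $Q=k(K-1)$ such pairs. There are $Q^m\le M$ configurations, and all nonzero gaps are at least $1/2$.

Fix a group and all randomness except its hidden pair. List, in order, the distinct pairs that the algorithm would try in this group if none were hidden. With probability at least $1/2$, the hidden pair is not among the first $\lfloor Q/2\rfloor$ entries. In that case the algorithm either makes $\lfloor Q/2\rfloor$ failed tries or never finds the hidden pair. The total expected regret is thus at least
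$$\frac m4\min\Big\{\lfloor Q/2\rfloor,\ \frac n{2mk}\Big\}\ge c\min\{\sqrt{Knm},\ NK,\ n\}.$$
This proves (b), where the case $m=\lfloor N/2\rfloor$ uses $\sqrt{KnN}\ge\min\{NK,n\}$. □

### B.7 Additional technical lemmas

The proofs above use the following published results.

**Lemma 6** (Freedman-type inequality, from Theorem 1 of [5])**.** *Let $X_1,\dots,X_n$ be martingale differences with $|X_j|\le1/\mu$ for a fixed $\mu>0$. With probability at least $1-e^{-\lambda}$,*
$$\sum_jX_j\le\mu\sum_j\mathbb E_jX_j^2+\lambda/\mu .$$

**Lemma 7** ([22])**.** *For independent nonnegative variables $X_m$ and any $t>0$,*
$$\mathbb P\Big(\sum_mX_m\le\sum_m\mathbb EX_m-t\Big)\le\exp\Big(-\frac{t^2}{2\sum_m\mathbb EX_m^2}\Big).$$

**Lemma 8** ([2])**.** *In a $K$-armed bandit with rewards in $[0,1]$ and known horizon $t$, MOSS has expected regret at most $C\sqrt{Kt}$.*

**Lemma 9** (from Theorem A.2 of [3])**.** *Consider $K\ge2$ Bernoulli arms with mean $1/2$, except for one uniformly random arm with mean $1/2+\delta$. If $0\le\delta\le\frac14\min\{1,\sqrt{K/t}\}$, then every algorithm has expected regret at least $\delta t/5$ over $t$ rounds.*
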